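\documentclass[onecolumn,final,letterpaper,12pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\Sc}{\mathcal S}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\umv}{\mathrm{umv}}
\newcommand{\CRLB}{\mathrm{CRLB}}
\newcommand{\eop}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}
\title{Optimal Unbiased State Estimation with Protection of Exogenous Inputs in Linear Gaussian Systems via Semi-Definite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
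\maketitle

\begin{abstract}
This paper determines how accurately the state of a linear Gaussian system can be released in real time when every unbiased estimate of the latest exogenous input must have a mean square error (MSE) above a threshold. Guo, Wang, Zhao and Zhang gave a relaxed, step-by-step design of independent Gaussian noise against an adversary with finite memory. Under their rank assumption, we solve the problem exactly over all unbiased causal estimators, including nonlinear and randomized ones, for finite or unbounded memory. On a finite horizon, the optimum is given by a semi-definite program of size linear in the horizon, and it is attained by a linear Gaussian recursion of bounded dimension. On some two-dimensional systems, the optimal MSE is smaller by an arbitrarily large factor than that obtained by adding any measurement-independent noise to the unbiased minimum-variance estimate. For controllable time-invariant systems with a convergent filter, one program of fixed size gives the infimum of the long-run MSE, and its growth rate in the threshold is identified for unbounded memory. The finite-horizon solution is extended to attacks on past inputs under unbounded memory and, under a diffuse prior, to biased estimators and adversaries. Two examples quantify the gain.
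\end{abstract}

\section{Introduction}

State estimates are often passed to parties who should not learn what drives the system. An estimate of the CO$_2$ level in a building, for instance, reveals how many people are inside \cite{Guo}. The owner of the data must then give up some accuracy, and it is natural to ask how much.

Several measures of privacy have been used to study this question. Differentially private filtering was introduced in \cite{LeNy}. Under information-theoretic measures, optimal privacy filters, noise spectra and dependent Gaussian mechanisms were obtained in \cite{TanakaPriv,Fang,Hayati}. More recently, a filter gain and a white release noise were designed jointly under pointwise maximal leakage, through a convex relaxation \cite{Liu}. These information-theoretic measures need a prior distribution for the secret.

Without a prior, the Fisher information and the Cram\'er-Rao lower bound (CRLB) give direct bounds on the adversary's error \cite{Farokhi}. For a constant parameter, Ke, Wang and Zhang \cite{Ke} bounded the accuracy of general mechanisms that limit the Fisher information about the measurements. The work closest to ours is that of Guo, Wang, Zhao and Zhang \cite{Guo}, who protect a time-varying unknown input; a multi-sensor setting is considered in \cite{Fusion}. The design in \cite[Theorem~5]{Guo} adds independent Gaussian noise to the unbiased minimum-variance estimate. It treats one time step at a time, replaces the CRLB by a smaller surrogate, and gives a relaxed solution of the resulting problem. It also assumes that the adversary stores a bounded number of estimates. To our knowledge, the least MSE compatible with this privacy requirement has not been determined.

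Three difficulties arise. First, an optimal perturbation may depend on the measurements and on its own past, so a lower bound must cover arbitrary causal maps. Second, the privacy constraints at different times are coupled. Third, an adversary with unbounded memory holds data of growing dimension, while the estimator should have bounded complexity. Under the model and rank assumption of \cite{Guo}, our contributions are the following.
\begin{itemize}
\item The finite-horizon problem is solved exactly over all unbiased causal estimators, for every memory length $2\le m\le\infty$ (Theorem~\ref{thm:main}). An offline semi-definite program (SDP) of size linear in the horizon yields an optimal estimator with online cost $\mathcal O(1)$ per step. The ratio of the MSE of \cite{Guo} to the optimum is unbounded, even in dimension two (Example~\ref{ex:gap}).
\item For controllable time-invariant systems with a convergent filter, the infimum of the long-run MSE is given by one SDP of fixed size (Theorem~\ref{thm:steady}). We find its growth rate in the privacy level for $m=\infty$, and a closed form for every $m$ when the state and input dimensions agree (Theorem~\ref{thm:explicit}).
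\item On a finite horizon, the exact solution is extended to the joint protection of several recent inputs when $m=\infty$ (Theorem~\ref{thm:delay}). When errors are measured under a diffuse prior, allowing bias on both sides leaves the optimum of Theorem~\ref{thm:main} unchanged (Theorem~\ref{thm:bayes}).
\end{itemize}

Some of our tools are standard. The orthogonality of minimum-variance estimates to unbiased estimates of zero is classical \cite{Lehmann}. Second moments serve as decision variables in constrained linear quadratic control \cite{Gattami}. Replacing a causal law by a Gaussian one with the same moments is familiar from sequential rate-distortion theory and robust filtering \cite{TanakaSRD,Acciaio}, and the former also replaces a release by a conditional mean. What we add is a reduction of the unknown-input problem, for every memory length, to moment constraints of bounded dimension.

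Section~\ref{sec:problem} states the problem, and Section~\ref{sec:crlb} computes the privacy level of a general estimator. Section~\ref{sec:main} gives the optimal algorithm and its extensions. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes.

\textit{Notations.} The stack of vectors $p,q$ is $(p,q)$, and $p_{i:j}=(p_i,\dots,p_j)$. Empty blocks are allowed. We write $A^\dagger$ for the Moore--Penrose inverse, $\succeq$ for the L\"owner order, $\diag$ for a block diagonal matrix, and $(\cdot)_+$ for the positive part. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. For square-integrable $p,q$, let
\[
\Sc(p\mid q)=\E[pp^\top]-\E[pq^\top]\,\E[qq^\top]^\dagger\,\E[qp^\top].
\]
This is the least second-moment matrix of $p-\Lambda q$ over all matrices $\Lambda$. By the Schur complement criterion, $\Sc(p\mid q)\succeq W$ if and only if the second-moment matrix of $(p,q)$ dominates $\diag(W,0)$.

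\section{Problem formulation}\label{sec:problem}

We use the model of \cite{Guo}:
\begin{equation}\label{eq:system}
x_k=F_{k-1}x_{k-1}+G_{k-1}d_{k-1}+w_{k-1}\quad(k\ge1),\qquad y_k=H_kx_k+v_k\quad(k\ge0).
\end{equation}
Here $x_k\in\R^{n_x}$ and $y_k\in\R^{n_y}$. The inputs $d_k\in\R^{n_d}$ are deterministic, unknown and unrestricted, and $d$ denotes their sequence. The vectors $x_0-\bar x_0$, $w_k$, $v_k$, called the \emph{system noise}, are independent, centered and Gaussian. Their covariance matrices are $P_0\succeq0$, $Q_k\succeq0$ and $R_k\succ0$.

\begin{assumption}\label{as:rank}
For every $k\ge1$, $\rank(H_kG_{k-1})=\rank(G_{k-1})=n_d$.
\end{assumption}

Assumption~\ref{as:rank} is in force throughout the paper.

\begin{definition}[Causal estimator]
A causal estimator is a sequence $\hat x_k=\phi_k(y_{0:k},\omega)$ with measurable $\phi_k$. The private randomness $\omega$ is independent of the system noise, and its law does not depend on $d$. The estimator is unbiased if $\E_d\|\hat x_k\|^2<\infty$ and $\E_d[\hat x_k-x_k]=0$ for all $k$ and $d$.
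\end{definition}

The adversary knows the model, the maps $\phi_k$ and the law of $\omega$. At time $k$ it holds $\hat x_{k':k}$, where $k'=\max\{0,k-m+1\}$ and $2\le m\le\infty$. An \emph{attack} is a measurable function $t$ of these data.

\begin{definition}[Privacy level]
For $k\ge1$, $V_k(d)$ is the infimum of $\E_d\|t-d_{k-1}\|^2$ over the attacks that are unbiased for $d_{k-1}$ under every input sequence.
\end{definition}

Given a horizon $T$ and thresholds $\gamma_k\ge0$, we consider
\begin{equation}\label{eq:P}
\min_{\text{unbiased causal }\hat x}\ \sum_{k=0}^T\E_d\|\hat x_k-x_k\|^2\qquad\text{s.t.}\quad V_k(d)\ge\gamma_k,\quad1\le k\le T.
\end{equation}
One estimator will turn out to solve \eqref{eq:P} for all $d$ at once.

\begin{remark}
The constraint in \cite{Guo} is $\tr\CRLB(d_{k-1})\ge\gamma_k$. It implies $V_k(d)\ge\gamma_k$ whenever the Cram\'er-Rao inequality applies. Our optimal estimator satisfies the CRLB constraint itself, so it is optimal in that formulation too.
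\end{remark}

\subsection{Unbiased minimum-variance state estimate}

We write the filter of Kitanidis \cite{Kitanidis} with its input estimate made explicit, as in \cite{Gillijns}. For $k\ge1$, let
\begin{gather*}
\hat x_k^-=F_{k-1}\hat x_{k-1}^\umv,\qquad S_k^-=F_{k-1}S_{k-1}^\umv F_{k-1}^\top+Q_{k-1},\qquad C_k=H_kS_k^-H_k^\top+R_k,\\
\Pi_k=(G_{k-1}^\top H_k^\top C_k^{-1}H_kG_{k-1})^{-1},\qquad M_k=\Pi_kG_{k-1}^\top H_k^\top C_k^{-1},
\end{gather*}
where $S_k^\umv$ is the covariance matrix of $\varepsilon_k=x_k-\hat x_k^\umv$. Choose $J_k$ with $n_y-n_d$ rows such that $J_kH_kG_{k-1}=0$ and $J_kC_kJ_k^\top=I$. Put
\[
B_k=S_k^-H_k^\top J_k^\top,\qquad \nu_k=J_k(y_k-H_k\hat x_k^-),\qquad \delta_k=M_k(y_k-H_k\hat x_k^-)-d_{k-1}.
\]
The matrices $C_k^{1/2}J_k^\top J_kC_k^{1/2}$ and $C_k^{-1/2}H_kG_{k-1}M_kC_k^{1/2}$ are complementary orthogonal projectors. Hence the gain used in \cite{Kitanidis,Guo} equals $G_{k-1}M_k+B_kJ_k$, and
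\begin{equation}\label{eq:umv}
\hat x_k^\umv=\hat x_k^-+G_{k-1}(d_{k-1}+\delta_k)+B_k\nu_k.
\end{equation}
At $k=0$ there is no input term, and we take $\hat x_0^-=\bar x_0$, $S_0^-=P_0$ and $J_0=C_0^{-1/2}$.

\subsection{Limitation of additive noise}

In \cite{Guo}, independent $\N(0,\Sigma_k)$ noise is added to \eqref{eq:umv}. The covariance is a relaxed solution of
\begin{equation}\label{eq:onestep}
\min\ \tr\Sigma_k\qquad\text{s.t.}\quad\tr\big[(G_{k-1}^\top(\Sigma_k+\tilde A_k)^{-1}G_{k-1})^{-1}\big]\ge\gamma_k,\quad\Sigma_k\succeq\sigma I,
\end{equation}
where $\sigma>0$ and $\tilde A_k\succeq0$ depends on the earlier choices. The relaxed solution has the form $\sigma I$ plus a covariance supported on $\im G_{k-1}$.

\begin{remark}
Problem \eqref{eq:onestep} is treated as non-convex in \cite{Guo}, but it is an SDP. Dropping indices, for $W\succeq0$ both $(G^\top(\Sigma+\tilde A)^{-1}G)^{-1}\succeq W$ and $\Sigma+\tilde A\succeq GWG^\top$ say that $\|(\Sigma+\tilde A)^{-1/2}GW^{1/2}\|\le1$. The next example shows that even an exact solution of \eqref{eq:onestep} can be far from optimal for \eqref{eq:P}.
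\end{remark}

\begin{example}[Unbounded gap]\label{ex:gap}
Let $n_x=n_y=2$, $\lambda>0$, and
\[
F=0,\quad G=\begin{pmatrix}1\\0\end{pmatrix},\quad H=I,\quad R=2I,\quad Q=2\begin{pmatrix}\lambda^2&\lambda\\\lambda&1\end{pmatrix},\quad P_0=0,\quad\gamma_k=2\lambda^2+2.
\]
For $k\ge1$, we have $\hat x_k^\umv=(y_{k,1},y_{k,2}/2)$, $\tr S_k^\umv=3$, $\Pi_k=\lambda^2+2$ and $B_k=(\lambda,1)$.

Add to $\hat x_k^\umv$ a centered noise $\alpha_k$ that is independent of the system noise. Its law and temporal dependence are arbitrary, and we write $D=\E\|\alpha_k\|^2$. For any $\eta\in\R$, the attack $\hat x_{k,1}-\eta\lambda\hat x_{k,2}$ is unbiased, with MSE
\begin{equation}\label{eq:gap}
\Pi_k+\lambda^2(1-\eta)^2+\E(\alpha_{k,1}-\eta\lambda\alpha_{k,2})^2.
\end{equation}
The last term is at most $(1+\eta^2\lambda^2)D$. With $\eta=1/(1+D)$, privacy requires $D(1+D)\ge\lambda^2$. Thus the state MSE is at least $\lambda+5/2$ at every step $k\ge1$.

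The design of \cite{Guo} has $\Sigma_k=\diag(s,\sigma)$ for some $s$. Taking $\eta=1/(1+\sigma)$ in \eqref{eq:gap} gives $s\ge\lambda^2/(1+\sigma)$, so its state MSE is at least $3+\lambda^2/(1+\sigma)$.

In contrast, the estimator $\hat x_0=\bar x_0$, $\hat x_k=(y_{k,1},0)$ is unbiased and has MSE $4$ for $k\ge1$. Its first coordinates are independent $\N(d_{k-1},2\lambda^2+2)$ variables, so it meets the threshold for every $m$.
\end{example}

Here it is much cheaper to withhold part of the innovation than to mask it. We therefore need the privacy level of perturbations that depend on the measurements.

\section{Privacy level of a general state estimate via CRLB}\label{sec:crlb}

\subsection{Perturbation and residuals}

For any causal estimator, set $\alpha_k=\hat x_k-\hat x_k^\umv$ and $\alpha_{-1}=0$. Let the columns of $N_k$ be an orthonormal basis of $\ker G_{k-1}^\top$, with $N_0=I$. Define
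\begin{equation}\label{eq:rho}
\rho_k=\alpha_k-F_{k-1}\alpha_{k-1}+B_k\nu_k,\qquad r_k=N_k^\top\rho_k,\qquad h_k=G_{k-1}^\dagger\rho_k,
\end{equation}
the last one for $k\ge1$ only. By \eqref{eq:umv},
\begin{equation}\label{eq:incr}
\hat x_0-\bar x_0=\rho_0,\qquad\hat x_k-F_{k-1}\hat x_{k-1}=G_{k-1}(d_{k-1}+\delta_k)+\rho_k.
\end{equation}
So the adversary can compute the residual $r_k$ from two consecutive estimates.

The oldest stored estimate may supply one more residual. Define the reachable subspaces $\mathcal R_0=\{0\}$ and $\mathcal R_k=F_{k-1}\mathcal R_{k-1}+\im G_{k-1}$. Let the columns of $U_k$ be an orthonormal basis of $\mathcal R_k^\perp$, with $U_0=I$. Put $\bar x_k=F_{k-1}\bar x_{k-1}$ and $b_k=U_k^\top(\hat x_k-\bar x_k)$. Since $U_k^\top$ annihilates $F_{k-1}\mathcal R_{k-1}$ and $\im G_{k-1}$,
\begin{equation}\label{eq:b}
b_0=r_0,\qquad b_k=U_k^\top F_{k-1}U_{k-1}b_{k-1}+U_k^\top N_kr_k.
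\end{equation}
The residuals available at time $k$ are
\[
a_k=(b_{k'},r_{k'+1},\dots,r_k).
\]
By \eqref{eq:b}, $a_k$ is a known linear function of $(a_{k-1},r_k)$, and hence of $r_{0:k}$. Its dimension is at most $mn_x$ if $m<\infty$, while $a_k=r_{0:k}$ if $m=\infty$.

We call an estimator \emph{linear Gaussian} if each $\alpha_k$ is a linear function of $\nu_{0:k}$ and of centered, jointly Gaussian private randomness.

\subsection{Explicit expression for CRLB}

\begin{theorem}\label{thm:crlb}
Every unbiased causal estimator satisfies, for all $d$,
\begin{align}
\E_d[(\hat x_k-x_k)(\hat x_k-x_k)^\top]&=S_k^\umv+\E_d[\alpha_k\alpha_k^\top],&&k\ge0,\label{eq:mse}\\
V_k(d)&\le\tr\big(\Pi_k+\Sc(h_k\mid a_k)\big),&&k\ge1,\label{eq:V}
\end{align}
with moments taken under $d$. A linear Gaussian estimator is unbiased, attains equality in \eqref{eq:V}, and has
\begin{equation}\label{eq:crlb}
\CRLB(d_{k-1})=\Pi_k+\Sc(h_k\mid a_k).
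\end{equation}
\end{theorem}

The proof rests on two lemmas. The first collects standard properties of the filter.

\begin{lemma}\label{lem:filter}
The vectors $\nu_k,\delta_k,\varepsilon_k$ are linear functions of the system noise that do not involve $d$. The $\nu_k$ are independent $\N(0,I)$ vectors, $\delta_k\sim\N(0,\Pi_k)$, and $(\varepsilon_k,\delta_k)$ is independent of $\nu_{0:k}$.
\end{lemma}

\textit{Proof.} Let $\varepsilon_k^-=F_{k-1}\varepsilon_{k-1}+w_{k-1}$, with $\varepsilon_0^-=x_0-\bar x_0$. The vector $\tilde y_k=H_k\varepsilon_k^-+v_k$ has covariance $C_k$. We have
\[
\nu_k=J_k\tilde y_k,\qquad\delta_k=M_k\tilde y_k,\qquad\varepsilon_k=\varepsilon_k^--G_{k-1}\delta_k-B_k\nu_k,
\]
with $\delta_0$ absent. By induction, $(\varepsilon_k^-,v_k)$ is independent of $\nu_{0:k-1}$. The claims now follow from $J_kC_kJ_k^\top=I$, $M_kC_kM_k^\top=\Pi_k$, $M_kC_kJ_k^\top=0$ and $\E[\varepsilon_k\nu_k^\top]=S_k^-H_k^\top J_k^\top-B_k=0$. \eop

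\begin{lemma}\label{lem:orth}
Let $\xi$ be a linear function of the system noise that is independent of $\nu_{0:k}$. Then every unbiased causal estimator satisfies $\E_d[\alpha_k\xi^\top]=0$. In particular,
\begin{equation}\label{eq:orth}
\alpha_k\text{ is orthogonal to }\varepsilon_j,\ \delta_j\text{ and }\nu_{j+1}\text{ for all }j\ge k.
\end{equation}
\end{lemma}

\textit{Proof.} We have $y_{0:k}\sim\N(\bar y+Ld_{0:k-1},\Omega)$ with $\Omega\succ0$. The matrix $L$ is block triangular and has full column rank by Assumption~\ref{as:rank}. The score is
\begin{equation}\label{eq:score}
\psi_k=L^\top\Omega^{-1}(y_{0:k}-\bar y-Ld_{0:k-1}).
\end{equation}
The vector $\nu_{0:k}$ is affine in $y_{0:k}$ and centered for every $d$. Its coefficient matrix therefore annihilates $L$, so it is orthogonal to $\psi_k$. These two vectors have nonsingular covariances, of orders $n_y+k(n_y-n_d)$ and $kn_d$. Together their entries thus span all linear functions of $y_{0:k}-\E_dy_{0:k}$.

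It follows that $\xi=\Gamma\psi_k+\xi^\perp$ for a matrix $\Gamma$, where $\xi^\perp$ is centered and independent of $(y_{0:k},\omega)$. Hence
\begin{equation}\label{eq:reduce}
\E_d[\alpha_k\xi^\top]=\E_d[\alpha_k\psi_k^\top]\Gamma^\top.
\end{equation}
In a Gaussian location family we may differentiate the identity $\E_d\alpha_k=0$ under the integral sign. This gives $\E_d[\alpha_k\psi_k^\top]=0$. Finally, \eqref{eq:orth} follows from Lemma~\ref{lem:filter}. \eop

\textit{Proof of Theorem~\ref{thm:crlb}.} Since $\hat x_k-x_k=\alpha_k-\varepsilon_k$, \eqref{eq:mse} follows from \eqref{eq:orth}.

Let $c_k$ stack the coordinates of the orthogonal projection of $\hat x_{k'}-\bar x_{k'}$ on $\mathcal R_{k'}$ and the vectors $G_{j-1}^\dagger(\hat x_j-F_{j-1}\hat x_{j-1})$, $k'<j\le k$. The map $\hat x_{k':k}\mapsto(a_k,c_k)$ is an affine bijection, and $\E_da_k=0$. The mean $\theta=\E_dc_k$ consists of the state reached from rest under $d_{0:k'-1}$, followed by $d_{k'},\dots,d_{k-1}$. It is therefore a surjective linear function of $d$.

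Consequently, the unbiased affine attacks are exactly
\begin{equation}\label{eq:attack}
t=G_{k-1}^\dagger(\hat x_k-F_{k-1}\hat x_{k-1})-\Lambda a_k,\qquad\text{with}\quad t-d_{k-1}=\delta_k+h_k-\Lambda a_k.
\end{equation}
By Lemmas~\ref{lem:filter} and \ref{lem:orth}, $\delta_k$ is orthogonal to $\rho_{0:k}$. The least error covariance in \eqref{eq:attack} is thus $\Pi_k+\Sc(h_k\mid a_k)$, which proves \eqref{eq:V}.

For a linear Gaussian estimator, $\alpha_k$ is centered, and $(a_k,c_k-\theta)$ is Gaussian with a law free of $d$. Subtracting from $c_k$ its regression on $a_k$ gives
\begin{equation}\label{eq:location}
\tilde c_k\sim\N(\theta,\Xi),\qquad\tilde c_k\text{ independent of }a_k.
\end{equation}
The laws of $(y_{0:k},\omega)$ for different $d$ are equivalent, so those of $\tilde c_k$ are too. This forces $\Xi\succ0$. The Fisher information for $\theta$ is $\Xi^{-1}$, so the CRLB for its last block $d_{k-1}$ is the last diagonal block of $\Xi$. The last block of $\tilde c_k$ is an unbiased affine attack attaining this bound. Hence \eqref{eq:crlb} holds, with equality in \eqref{eq:V}. \eop

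\begin{remark}
We use the identifiable parameter $\theta$ because the Fisher information for $d_{0:k-1}$ is singular once $kn_d>mn_x$. For the independent noise of \cite{Guo} and $m<\infty$, the covariance of $(\alpha_k,a_k)$ obeys a recursion of bounded size. Thus \eqref{eq:crlb} gives the exact CRLB at the $\mathcal O(1)$ cost per step obtained there for a surrogate.
\end{remark}

\section{Optimal privacy-preserving state estimation with low complexity}\label{sec:main}

\subsection{Optimal algorithm on a finite horizon}

\textbf{\emph{1) The semi-definite program.}} Define
\[
\zeta_k=(\alpha_k,a_k),\quad o_k=a_k\quad\text{if }m<\infty;\qquad\qquad\zeta_k=\alpha_k,\quad o_k=r_k\quad\text{if }m=\infty.
\]
Let $s_k=(\zeta_{k-1},\nu_k,\alpha_k)$, with $\zeta_{-1}$ empty. By \eqref{eq:rho} and \eqref{eq:b}, the vectors $h_k,r_k,o_k,\zeta_k$ are known linear functions of $s_k$.

We introduce a matrix variable $X_k$ in place of the second moment of $s_k$. For linear functions $p=\Gamma_1s_k$ and $q=\Gamma_2s_k$, write $[p,q]_k=\Gamma_1X_k\Gamma_2^\top$ and $[p]_k=[p,p]_k$. These expressions are linear in $X_k$. Consider
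\begin{subequations}\label{eq:sdp}
\begin{align}
\min_{X_k,W_k\succeq0}\quad&\sum_{k=0}^T\tr[\alpha_k]_k\\
\text{s.t.}\quad&[(\zeta_{k-1},\nu_k)]_k=\diag([\zeta_{k-1}]_{k-1},I),&&0\le k\le T,\label{eq:cons}\\
&[(h_k,o_k)]_k\succeq\diag(W_k,0),\quad\tr(\Pi_k+W_k)\ge\gamma_k,&&1\le k\le T,\label{eq:priv}\\
&[\alpha_k,r_k]_k=0\quad\text{(imposed only if }m=\infty),&&0\le k\le T.\label{eq:white}
\end{align}
\end{subequations}
The order of $X_k$ is at most $(m+2)n_x+n_y$ if $m<\infty$, and at most $2n_x+n_y$ if $m=\infty$.

A feasible point defines the matrices
\begin{equation}\label{eq:gains}
A_k=[\alpha_k,\zeta_{k-1}]_k[\zeta_{k-1}]_k^\dagger,\quad E_k=[\alpha_k,\nu_k]_k,\quad\Sigma_k=[\alpha_k]_k-A_k[\zeta_{k-1}]_kA_k^\top-E_kE_k^\top.
\end{equation}
Here $\Sigma_k\succeq0$, being a Schur complement of $X_k$. With independent private vectors $\beta_k\sim\N(0,\Sigma_k)$, we release
\begin{equation}\label{eq:est}
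\hat x_k=\hat x_k^\umv+\alpha_k,\qquad\alpha_k=A_k\zeta_{k-1}+E_k\nu_k+\beta_k.
\end{equation}

\textbf{\emph{2) Global optimality.}} The following is the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:rank} hold, and let $T<\infty$ and $2\le m\le\infty$.

(i) Suppose that an unbiased causal estimator satisfies $V_k(d)\ge\gamma_k$, $1\le k\le T$, at some $d$. Then \eqref{eq:sdp} has a feasible point such that
\[
\E_d[(\hat x_k-x_k)(\hat x_k-x_k)^\top]\succeq S_k^\umv+[\alpha_k]_k,\qquad0\le k\le T.
\]

(ii) For every feasible point and every $d$, the linear Gaussian estimator \eqref{eq:est} has error covariance $S_k^\umv+[\alpha_k]_k$ and satisfies $V_k(d)=\tr\CRLB(d_{k-1})\ge\gamma_k$.

(iii) The program \eqref{eq:sdp} attains its minimum $\mathcal D$. Any minimizer yields a solution of \eqref{eq:P} for all $d$, with value $\sum_{k=0}^T\tr S_k^\umv+\mathcal D$.
\end{theorem}

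We isolate the step that removes the growing history.

\begin{lemma}\label{lem:moments}
Let $\alpha_0,\dots,\alpha_T$ be square-integrable random vectors, and define $h_k,a_k$ by \eqref{eq:rho} and \eqref{eq:b}. Suppose that $\E[\alpha_k\nu_j^\top]=0$ for $j>k$, and that $\tr(\Pi_k+\Sc(h_k\mid a_k))\ge\gamma_k$ for $k\ge1$. Then \eqref{eq:sdp} has a feasible point with $[\alpha_k]_k\preceq\E[\alpha_k\alpha_k^\top]$. The construction of $X_k,W_k$ does not depend on $T$.
\end{lemma}

\textit{Proof.} Any linear function of $(\alpha_{0:k-1},\nu_{0:k-1})$ is orthogonal to $\nu_k$. For $m<\infty$ it therefore suffices to take $X_k=\E[s_ks_k^\top]$ and $W_k=\Sc(h_k\mid a_k)$.

Let $m=\infty$. Denote by $\mathcal H_k\subset L^2$ the span of the entries of $r_{0:k}$, and by $\mathsf P_k$ the entrywise orthogonal projection on it. Put $\alpha_k'=\alpha_k-\mathsf P_k\alpha_k$, and let $X_k$ be the second moment of $(\alpha_{k-1}',\nu_k,\alpha_k')$. Then \eqref{eq:cons} holds and $[\alpha_k]_k\preceq\E[\alpha_k\alpha_k^\top]$.

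Define $\rho_k',r_k',h_k'$ from $\alpha'$ by \eqref{eq:rho}. The entries of
\[
\rho_k'-\rho_k=-\mathsf P_k\alpha_k+F_{k-1}\mathsf P_{k-1}\alpha_{k-1}
\]
lie in $\mathcal H_k$. Hence so do those of $r_k'$, which gives \eqref{eq:white}. Moreover, for every $\Lambda$, the vector $h_k'-\Lambda r_k'$ differs from $h_k$ by a linear function of $r_{0:k}$. Therefore $W_k=\Sc(h_k'\mid r_k')$ dominates $\Sc(h_k\mid r_{0:k})$ and satisfies \eqref{eq:priv}. \eop

\textit{Proof of Theorem~\ref{thm:main}.} Part (i) follows from \eqref{eq:mse}, \eqref{eq:V}, \eqref{eq:orth} and Lemma~\ref{lem:moments}.

For (ii), note that $\zeta_{k-1},\nu_k,\beta_k$ are independent under \eqref{eq:est}. By \eqref{eq:cons}, \eqref{eq:gains} and induction, $s_k\sim\N(0,X_k)$. This gives the error covariance, and \eqref{eq:priv} gives $\Sc(h_k\mid o_k)\succeq W_k$. If $m<\infty$, the claim follows from Theorem~\ref{thm:crlb}.

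If $m=\infty$, we show by induction that $\alpha_k$ is independent of $r_{0:k}$. The statement for $k-1$, which is empty when $k=0$, implies that $(\alpha_{k-1},\nu_k,\beta_k)$ is independent of $r_{0:k-1}$. So $s_k$ is independent of $r_{0:k-1}$. By \eqref{eq:white}, $\alpha_k$ is also orthogonal to $r_k$, and joint Gaussianity completes the step. In particular, $(h_k,r_k)$ is independent of $r_{0:k-1}$. Hence
\[
\Sc(h_k\mid r_{0:k})=\Sc(h_k\mid r_k)\succeq W_k,
\]
and Theorem~\ref{thm:crlb} applies again.

For (iii), take $\alpha_0=0$ and $\alpha_k=G_{k-1}\chi_k$, with independent private $\chi_k\sim\N(0,\gamma_kI)$. The vector $\chi_k$ enters $h_k$ additively and does not enter $a_k$, so Lemma~\ref{lem:moments} gives a feasible point. On a sublevel set of the objective, \eqref{eq:cons} bounds the diagonal blocks of each $X_k$ inductively. Also $0\preceq W_k\preceq[h_k]_k$. The sublevel sets are thus compact and the minimum is attained. Parts (i) and (ii) give the rest. \eop

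\begin{remark}
Parts (i) and (ii) compare error covariances at every time step. They therefore also give the optimum for weighted or peak MSE, after changing the objective of \eqref{eq:sdp}.
\end{remark}

\textbf{\emph{3) Algorithm and complexity.}} Algorithm~\ref{alg} summarizes the design. For fixed dimensions and $m$, the offline program has $\mathcal O(T)$ variables and constraints. Each online step takes $\mathcal O(1)$ operations, also when $m=\infty$. Unlike the step-by-step design of \cite{Guo}, the offline stage needs the model over the whole horizon.

\begin{algorithm}[htbp]
\caption{Optimal privacy-preserving state estimation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The model \eqref{eq:system}, $m$, $T$, $\gamma_1,\dots,\gamma_T$
\STATE Offline: compute $B_k$ and $\Pi_k$, solve \eqref{eq:sdp}, and form \eqref{eq:gains}.
\FOR{$k=0,\dots,T$}
\STATE Compute $\nu_k$ and $\hat x_k^\umv$ from $y_k$.
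\STATE Draw $\beta_k\sim\N(0,\Sigma_k)$ and release $\hat x_k$ by \eqref{eq:est}.
\STATE Update $\zeta_k$ by \eqref{eq:rho} and \eqref{eq:b}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Time-invariant systems}

\begin{assumption}\label{as:lti}
The matrices $F,G,H,Q,R$ and the threshold $\gamma$ are constant, $(F,G)$ is controllable, and $S_k^\umv$ converges to a matrix $S$.
\end{assumption}

\textbf{\emph{1) A program of fixed size.}} Let the rows of $J$ be a basis of the left kernel of $HG$, and choose $J_k=(JC_kJ^\top)^{-1/2}J$ for $k\ge1$. Then $B_k\to B$ and $\Pi_k\to\Pi$ for some $B$ and $\Pi$. We take $N_k=N$ for $k\ge1$. By controllability, $b_k$ is empty for $k\ge n_x$. So for $m<\infty$ and large $k$, the vector $a_k$ consists of the last $m-1$ residuals.

The coefficients in \eqref{eq:sdp} therefore converge. Using their limits and writing $s=(\zeta_-,\nu,\alpha)$, define
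\begin{equation}\label{eq:ssdp}
\begin{aligned}
D_m(\gamma)=\inf_{X,W\succeq0}\quad&\tr[\alpha]\\
\text{s.t.}\quad&[(\zeta_-,\nu)]=\diag([\zeta],I),\quad[(h,o)]\succeq\diag(W,0),\\
&\tr(\Pi+W)\ge\gamma,\quad[\alpha,r]=0\ \text{ if }m=\infty.
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:steady}
Let Assumptions~\ref{as:rank} and \ref{as:lti} hold, and fix $d$ and $2\le m\le\infty$. Over unbiased causal estimators with $V_k(d)\ge\gamma$ for all $k\ge1$,
\[
\inf\ \limsup_{T\to\infty}\frac1T\sum_{k=0}^T\E_d\|\hat x_k-x_k\|^2=\tr S+D_m(\gamma).
\]
The infimum is approached by linear Gaussian recursions of bounded dimension that do not depend on $d$.
\end{theorem}

\textit{Proof.} \emph{Lower bound.} Take an admissible estimator of finite cost; the proof of Theorem~\ref{thm:main}(iii) shows that one exists. Let $X_k,W_k$ be given by Lemma~\ref{lem:moments}. By their construction, $\tr X_k$ and $\tr W_k$ are at most a constant times $1+\sum_j\E\|\alpha_j\|^2$, where $j$ runs over a bounded number of indices ending at $k$. Their time averages are thus bounded, and in particular $\liminf_T\tr X_T/T=0$.

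Choose a subsequence along which $X_T/T\to0$ and the averages converge, omitting the initial steps at which the dimensions differ. Replacing the coefficients of \eqref{eq:sdp} by their limits changes the averaged constraints by $o(1)$. The index shift in \eqref{eq:cons} contributes only boundary terms, which vanish. The limit is therefore feasible for \eqref{eq:ssdp}, and \eqref{eq:mse} gives the bound.

\emph{Stationary realization.} Let $(X,W)$ be feasible for \eqref{eq:ssdp}. Draw $\zeta_0^*\sim\N(0,[\zeta])$ privately. For $k\ge1$, run the recursion in \eqref{eq:est} with the constant gains obtained from $X$, using $B$ in place of $B_k$ in \eqref{eq:rho}. Mark the resulting variables with a star. They form a stationary process with $s_k^*\sim\N(0,X)$. The proof of Theorem~\ref{thm:main}(ii) gives
\begin{equation}\label{eq:star}
\Sc(h_k^*\mid r_{k'+1:k}^*)\succeq W,\qquad k\ge1.
\end{equation}

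\emph{Correction of the transient.} Fix $0<\eta<1$ and use $\alpha_k=\alpha_k^*+\xi_k+G\chi_k$. The new vectors are private and independent, with $\chi_0=0$ and
\[
\xi_k\sim\N(0,\tau_kI),\qquad\chi_k\sim\N(0,\eta W+\|\Pi_k-\Pi\|I).
\]
The numbers $\tau_k$ will be chosen below.

Fix $k\ge1$ and $\Lambda$, and write $h_k-\Lambda a_k=\sum_{j=0}^k\Lambda_j\rho_j$. Then $\Lambda_kG=I$, and $\Lambda_jG=0$ for $1\le j<k$. If $k'\ge n_x$, then $\Lambda_j=0$ for $j\le k'$. Put $\Delta_j=\Lambda_j-\Lambda_{j+1}F$, with $\Lambda_{k+1}=0$. We claim that
\begin{equation}\label{eq:coef}
\|\Lambda_j\|_F^2\le c_0\sum_{0\le i\le k,\ |i-j|\le n_x}\|\Delta_i\|_F^2,
\end{equation}
where $c_0$ depends only on $(F,G)$. This is clear for $j=k$. For $n_x\le j<k$ and $0\le l<n_x$,
\[
0=\Lambda_{j-l}G=\Lambda_jF^lG+\sum_{i=1}^l\Delta_{j-i}F^{l-i}G,
\]
so controllability gives \eqref{eq:coef}. For the remaining $j$, iterate $\Lambda_j=\Delta_j+\Lambda_{j+1}F$ up to the index $\min\{n_x,k\}$.

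Now split $h_k-\Lambda a_k=e_1+e_2+\sum_j\Delta_j(\xi_j+G\chi_j)$, where $\alpha_{-1}^*=0$ and
\[
e_1=\sum_{j>k'}\Lambda_j\rho_j^*,\qquad e_2=\sum_{j>k'}\Lambda_j(B_j-B)\nu_j+\sum_{j\le k'}\Lambda_j(\alpha_j^*-F\alpha_{j-1}^*+B_j\nu_j).
\]
By \eqref{eq:star}, $\E\|e_1\|^2\ge\tr W$. Only indices $j<n_x$ contribute to the last sum. Hence $\E\|e_2\|^2\le\sum_j\mu_j\|\Lambda_j\|_F^2$, for a nonnegative sequence $\mu_j\to0$ that is independent of $k$ and $\Lambda$.

Set $\tau_i=c_0\eta^{-1}\sum_{j\ge0,\,|j-i|\le n_x}\mu_j$, so that $\tau_i\to0$. By \eqref{eq:coef}, the $\xi_j$ contribute at least $\eta^{-1}\E\|e_2\|^2$ to $\E\|h_k-\Lambda a_k\|^2$. Moreover, $\Delta_kG=I$ and
\[
\|e_1+e_2\|^2\ge(1-\eta)\|e_1\|^2-\eta^{-1}\|e_2\|^2.
\]
It follows that
\[
\E\|h_k-\Lambda a_k\|^2\ge(1-\eta)\tr W+\E\|\chi_k\|^2\ge\gamma-\tr\Pi_k.
\]
Theorem~\ref{thm:crlb} gives $V_k\ge\gamma$ for all $k\ge1$. The long-run MSE is $\tr S+\tr[\alpha]+\eta\tr(GWG^\top)$. Let $\eta\to0$ and take the infimum over $(X,W)$. \eop

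\textbf{\emph{2) Explicit trade-off.}} Let $\bar\gamma=(\gamma-\tr\Pi)_+$ and
\begin{equation}\label{eq:kappa}
\kappa=\inf\Big\{\frac{\|p_{1:n}\|^2}{\|u_{1:n}\|^2}:\ n\ge1,\ u_{1:n}\ne0,\ p_0=0,\ p_k=Fp_{k-1}+Gu_k\Big\}.
\end{equation}
This is the least state energy per unit of input energy. It is positive because $u_k=G^\dagger(p_k-Fp_{k-1})$.

\begin{theorem}\label{thm:explicit}
Let Assumptions~\ref{as:rank} and \ref{as:lti} hold.

(i) There is a constant $c$, depending only on $(F,G)$, such that
\[
\sqrt{\kappa\bar\gamma}-c\|B\|_F\le\sqrt{D_\infty(\gamma)}\le\sqrt{\kappa\bar\gamma}.
\]
Hence $D_\infty(\gamma)/\gamma\to\kappa$ as $\gamma\to\infty$, and $D_\infty(\gamma)=\kappa\bar\gamma$ if $n_y=n_d$.

(ii) Suppose that $\Lambda G=I$ and $\Lambda B=0$. Suppose also that $(I-z_0F)p=Gu$ for complex $p,u,z_0$ with $u\ne0$ and $|z_0|=1$. Then, for $2\le m\le\infty$,
\[
\frac{\bar\gamma}{\max_{|z|=1}\|\Lambda(I-zF)\|^2}\le D_m(\gamma)\le\frac{\|p\|^2}{\|u\|^2}\,\bar\gamma.
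\]

(iii) If $n_x=n_d$, then $D_m(\gamma)=\bar\gamma/\max_{|z|=1}\|G^{-1}(I-zF)\|^2$ for $2\le m\le\infty$.
\end{theorem}

The upper bound in (i) uses fictitious trajectories as noise, an idea that appears for initial states in \cite{Farokhi}. The lower bound uses nested projections, in the spirit of Arveson's work on causal interpolation \cite{Arveson}.

\textit{Proof.} (i) Take a trajectory in \eqref{eq:kappa}, scale it so that $\|u_{1:n}\|^2=\bar\gamma$, and set $p_{n+1}=0$. With $q_k=(p_{k-1},0,p_k)$, let
\[
X=\diag(0,I,0)+\sum_{k=1}^{n+1}q_kq_k^\top,\qquad W=\sum_{k=1}^nu_ku_k^\top.
\]
The first constraint of \eqref{eq:ssdp} holds because $p_0=p_{n+1}=0$. The terms with $k\le n$ contribute exactly $\diag(W,0)$ to $[(h,r)]$, and the other terms are positive semi-definite. Finally,
\[
[\alpha,r]=\sum_{k=1}^{n+1}p_k(p_k-Fp_{k-1})^\top N=0.
\]
Thus $D_\infty(\gamma)\le\|p_{1:n}\|^2$, and the upper bound follows.

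For the lower bound, take the stationary realization of a feasible point up to time $n$. Let $\mathcal H_j$ be the span of the entries of $r_{1:j}^*$, $0\le j\le n$. Let $\mathcal H_{n+1}$ be the span of the entries of $\alpha_{0:n}^*$ and $\nu_{1:n}$. Choose an orthonormal basis of each $\mathcal H_{j+1}\ominus\mathcal H_j$, $0\le j\le n$. For an element $e$ of the $j$th basis and $1\le k\le j$, set
\[
p_k=\E[\alpha_k^*e],\qquad u_k=\E[h_k^*e],\qquad f_k=-B\,\E[\nu_ke],\qquad p_0=f_0=\E[\alpha_0^*e].
\]
Since $\rho_k^*=Gh_k^*+Nr_k^*$ and $e\perp\mathcal H_j$, we have $p_k=Fp_{k-1}+Gu_k+f_k$.

Fix $K$ such that $F+GK$ is Schur stable. Let $\tilde p_0=f_0$, $\tilde p_k=(F+GK)\tilde p_{k-1}+f_k$ and $\tilde u_k=K\tilde p_{k-1}$. By stability, $\|\tilde p_{1:j}\|+\sqrt\kappa\|\tilde u_{1:j}\|\le c\|f_{0:j}\|$. The sequence $p-\tilde p$ is a trajectory from rest with input $u-\tilde u$, so \eqref{eq:kappa} yields
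\[
\sqrt\kappa\,\|u_{1:j}\|\le\|p_{1:j}\|+c\|f_{0:j}\|.
\]
The basis elements with $j\ge k$ span $\mathcal H_{n+1}\ominus\mathcal H_k$. Summing over all basis elements and using \eqref{eq:star}, we get
\[
\sum_e\|u_{1:j}\|^2=\sum_{k=1}^n\tr\Sc(h_k^*\mid r_{1:k}^*)\ge n\bar\gamma.
\]
The inequalities of Minkowski and Bessel now give
\[
\sqrt{n\kappa\bar\gamma}\le\sqrt{n\tr[\alpha]}+c\sqrt{\tr[\alpha]+n\|B\|_F^2}.
\]
Divide by $\sqrt n$ and let $n\to\infty$. If $n_y=n_d$, then $B$ is empty and the two bounds agree.

(ii) In a stationary realization, $\Lambda(\alpha_k^*-F\alpha_{k-1}^*)=\Lambda\rho_k^*=h_k^*+\Lambda Nr_k^*$. The mean square of this vector is at least $\tr W\ge\bar\gamma$. By the spectral representation of $\alpha^*$, it is at most $\max_{|z|=1}\|\Lambda(I-zF)\|^2\tr[\alpha]$. This proves the lower bound.

For the upper bound, Theorem~\ref{thm:steady} gives $D_m\le D_\infty$, since more memory cannot increase $V_k$. Splitting into real and imaginary parts shows that complex trajectories may be used in \eqref{eq:kappa}. Steer from rest to $p$, and then follow $z_0^{-k}p$ with input $z_0^{-k}u$ for an arbitrarily long time. This gives $\kappa\le\|p\|^2/\|u\|^2$, and (i) applies.

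(iii) Here $JH=0$, so $B=0$. Apply (ii) with $\Lambda=G^{-1}$, a maximizing $z_0$, and a leading right singular vector $p$ of $G^{-1}(I-z_0F)$. \eop

\subsection{Relation to stronger adversaries}

\textbf{\emph{1) Attacks on past inputs.}} Like the criterion in \cite{Guo}, problem \eqref{eq:P} protects $d_{k-1}$ only at time $k$. It does not control later attacks, or attacks on combinations of inputs. Both can be included over a window of $\ell+1$ inputs.

Let $m=\infty$ and $\ell\ge0$, and put $\mathcal I_k=\{j:\max(1,k-\ell)\le j\le k\}$. Let $\mathcal K_k$ be a convex set of symmetric matrices that is closed under adding positive semi-definite matrices. We require, for $1\le k\le T$:
\begin{quote}
(R) Every square-integrable unbiased attack on $(d_{j-1})_{j\in\mathcal I_k}$ from $\hat x_{0:k}$ has its error covariance in $\mathcal K_k$.
\end{quote}
For instance, $\mathcal K_k=\{Y:Y\succeq\gamma I\}$ protects every linear combination of these inputs. Define
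\[
\Pi_k^\ell=\Sc\big((\delta_j)_{j\in\mathcal I_k}\mid\nu_{0:k}\big),\qquad g_k=\Big(h_j+\sum_{i=j+1}^k\E[\delta_j\nu_i^\top]\nu_i\Big)_{j\in\mathcal I_k}.
\]
Redefine $\zeta_k=(\alpha_k,g_k)$, which is again a linear function of $s_k=(\zeta_{k-1},\nu_k,\alpha_k)$. Introduce variables $X_k,Z_k\succeq0$, where $Z_k$ has diagonal blocks $Z_k^\alpha$ and $Z_k^g$, subject to
\begin{equation}\label{eq:dsdp}
\begin{gathered}
[(\zeta_{k-1},\nu_k)]_k=\diag(Z_{k-1},I),\qquad[(\zeta_k,r_k)]_k\succeq\diag(Z_k,0),\\
Z_k^\alpha=[\alpha_k]_k,\qquad\Pi_k^\ell+Z_k^g\in\mathcal K_k.
\end{gathered}
\end{equation}
The last constraint is imposed for $1\le k\le T$, and the others for $0\le k\le T$.

\begin{theorem}\label{thm:delay}
Let $m=\infty$ and $T<\infty$. If an unbiased causal estimator satisfies (R) at some $d$, then its error covariances at $d$ dominate $S_k^\umv+Z_k^\alpha$ for some solution of \eqref{eq:dsdp}. Conversely, every solution is realized by a linear Gaussian recursion of bounded dimension, which satisfies (R) and has error covariances $S_k^\umv+Z_k^\alpha$ for all $d$.
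\end{theorem}

\textit{Proof.} As in \eqref{eq:attack}, an unbiased affine attack has error $\delta^\perp+g_k-\Lambda r_{0:k}$. Here $\delta^\perp$ is the residual of $(\delta_j)_{j\in\mathcal I_k}$ after regression on $\nu_{0:k}$. By Lemma~\ref{lem:orth}, it is also orthogonal to $\alpha_{0:k}$. The least error covariance of such attacks is therefore $\Pi_k^\ell+\Sc(g_k\mid r_{0:k})$. By \eqref{eq:location}, this is the CRLB when the estimator is linear Gaussian.

Given an estimator, let $\zeta_k'=(\alpha_k',g_k')=\zeta_k-\mathsf P_k\zeta_k$, with $\mathsf P_k$ as in Lemma~\ref{lem:moments}. Let $Z_k$ and $X_k$ be the second moments of $\zeta_k'$ and $s_k'=(\zeta_{k-1}',\nu_k,\alpha_k')$. The linear function $(\zeta_k,r_k)$, evaluated at $s_k'$, equals $(\zeta_k',0)$ plus a linear function of $r_{0:k}$. The two terms are orthogonal, and $Z_k^g=\Sc(g_k\mid r_{0:k})$. Hence \eqref{eq:dsdp} holds, and \eqref{eq:mse} gives the first claim.

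Conversely, we maintain an internal state $\zeta_{k-1}'=(\alpha_{k-1},g_{k-1}')\sim\N(0,Z_{k-1})$. Generate $\alpha_k$ by \eqref{eq:gains} and \eqref{eq:est}, with $\zeta_{k-1}'$ in place of $\zeta_{k-1}$. Then $s_k'=(\zeta_{k-1}',\nu_k,\alpha_k)\sim\N(0,X_k)$. The value of $(\zeta_k,r_k)$ at $s_k'$ has covariance at least $\diag(Z_k,0)$. By sampling from a conditional Gaussian law with fresh randomness, we can write this value as
\[
(\zeta_k',0)+q_k,\qquad\zeta_k'\sim\N(0,Z_k)\text{ independent of }q_k.
\]
The first block of $q_k$ has variance zero, so the first block of $\zeta_k'$ is $\alpha_k$. The last block of $q_k$ is the true $r_k$, because $r_k$ does not involve $g_{k-1}$.

By induction, $\zeta_k'$ is independent of $q_{0:k}$, and $g_k-g_k'$ is a linear function of $q_{0:k}$. Therefore $\Sc(g_k\mid r_{0:k})\succeq\Sc(g_k\mid q_{0:k})=Z_k^g$, which proves (R). \eop

\textbf{\emph{2) Biased estimators and attacks.}} We return to the setting of Theorem~\ref{thm:main}. Let $\E^\tau$ denote expectation when $d_{0:T-1}\sim\N(0,\tau^2I)$ is independent of the system noise and of $\omega$.

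\begin{theorem}\label{thm:bayes}
Let $T<\infty$ and $2\le m\le\infty$. Consider all causal estimators, biased or not, such that
\[
\liminf_{\tau\to\infty}\ \inf_t\ \E^\tau\|t(\hat x_{k':k})-d_{k-1}\|^2\ge\gamma_k,\qquad1\le k\le T,
\]
where $t$ ranges over all measurable maps. The minimum of $\liminf_{\tau\to\infty}\sum_{k=0}^T\E^\tau\|\hat x_k-x_k\|^2$ over this class is $\sum_{k=0}^T\tr S_k^\umv+\mathcal D$, and Algorithm~\ref{alg} attains it.
\end{theorem}

\textit{Proof.} For Algorithm~\ref{alg}, the parameter $\theta$ in \eqref{eq:location} has prior $\N(0,\tau^2\Xi_0)$ with $\Xi_0\succ0$. Its posterior covariance $(\Xi^{-1}+\tau^{-2}\Xi_0^{-1})^{-1}$ tends to $\Xi$. So the algorithm belongs to the class, and it has the stated cost.

Now take any member of finite cost, and a sequence $\tau\to\infty$ realizing that cost. The vectors $\alpha_k=\hat x_k-x_k+\varepsilon_k$ are bounded in $L^2$ along this sequence. Pass to a subsequence on which the joint second moments of $\alpha_{0:T}$ and the system noise converge.

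With $\psi_k$ as in \eqref{eq:score}, the vector $\psi_k-\tau^{-2}d_{0:k-1}$ is the gradient of the log posterior density. It has mean zero given $(y_{0:k},\omega)$. Hence, by the Cauchy--Schwarz inequality,
\[
\E^\tau[\alpha_k\psi_k^\top]=\tau^{-2}\,\E^\tau[\alpha_kd_{0:k-1}^\top]=\mathcal O(\tau^{-1}).
\]
The decomposition behind \eqref{eq:reduce} does not use unbiasedness, and its term $\xi^\perp$ is also independent of $d$. So the limiting moments satisfy \eqref{eq:orth}, and hence \eqref{eq:mse}.

The error identity in \eqref{eq:attack} holds for every causal estimator. Applying the privacy hypothesis to each fixed $\Lambda$ shows that the limiting moments satisfy $\tr(\Pi_k+\Sc(h_k\mid a_k))\ge\gamma_k$. Lemma~\ref{lem:moments}, applied to a centered Gaussian vector with these moments, gives the lower bound. \eop

\section{Examples}\label{sec:examples}

We revisit the two examples of \cite{Guo}. Our values are computed from Theorems~\ref{thm:steady} and \ref{thm:explicit}, and they hold for every $2\le m\le\infty$.

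\subsection{Practical case: Building occupancy}

The model is scalar, with $F=0.75$, $G=1.75$, $H=1$, $Q=0.1$, $R=0.05$ and $\gamma=0.5$. Here $S=R$ and $G^2\Pi=F^2R+Q+R$, so $G^2\bar\gamma=1.353125$.

For noise that is independent over time and of the system, \eqref{eq:V} requires $\Sigma_k+F^2\Sigma_{k-1}\ge G^2\bar\gamma$ for $k\ge2$. Every such design, including that of \cite{Guo}, has long-run MSE at least
\[
S+\frac{G^2\bar\gamma}{1+F^2}=0.916.
\]
By Theorem~\ref{thm:explicit}(iii), the optimal value is
\[
S+\frac{G^2\bar\gamma}{(1+|F|)^2}\approx0.492.
\]
The optimal stationary perturbation is a single Gaussian variable with alternating sign. It meets the criterion of \cite{Guo}, but adds no protection to the sum of two consecutive inputs. If such sums are sensitive, they should be included in the requirement through Theorem~\ref{thm:delay}.

\subsection{Numerical case: A two-dimensional model}

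Let
\[
F=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad G=\begin{pmatrix}0.5\\0.5\end{pmatrix},\qquad H=R=I,\qquad Q=2I.
\]
For $k\ge1$, $S_k^\umv$ has eigenvalue $1$ along $G$. Its other eigenvalue follows the contraction $s\mapsto(9+s)/(13+s)$, whose fixed point is $3\sqrt5-6$. Thus Assumption~\ref{as:lti} holds, with
\[
\tr S=3\sqrt5-5\approx1.7082,\qquad\lim_kS_k^-=\begin{pmatrix}4&1\\1&(3\sqrt5-1)/2\end{pmatrix},\qquad\Pi\approx10.6625.
\]
The row vector $\Lambda=\begin{pmatrix}3-\sqrt5&\sqrt5-1\end{pmatrix}$ satisfies $\Lambda G=1$ and $\Lambda B=0$. The maximum of $\|\Lambda(I-zF)\|^2$ on the unit circle occurs at $z=-1$ and equals $62-22\sqrt5<12.807$. Taking $z_0=-1$, $u=1$ and $p=(1/8,1/4)$ in Theorem~\ref{thm:explicit}(ii) gives
\[
\frac{\bar\gamma}{12.807}\le D_m(\gamma)\le\frac{\bar\gamma}{12.8}.
\]

Table~\ref{tab} compares this with \cite[Table~I]{Guo}, after subtracting the baseline $1.6852$ reported there. Those figures are Monte Carlo averages over $50$ steps, whereas ours are long-run values, so the comparison is indicative. The MSE added for privacy falls by a factor of about three.

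\begin{table}[htbp]
\centering
\caption{State MSE added for privacy in the two-dimensional model.}\label{tab}
\begin{tabular}{c|c|c|c}
\hline
$\gamma$&11&12&13\\\hline
Reported in \cite{Guo} ($m=3$)&0.081&0.315&0.564\\\hline
$D_m(\gamma)$, $2\le m\le\infty$&0.026&0.104&0.183\\\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For linear Gaussian systems satisfying the rank assumption, we have solved the finite-horizon problem of protecting exogenous inputs over all unbiased causal estimators. The optimal estimator feeds back a bounded summary of its own past together with the filter innovation. Against unbounded memory, one linear constraint per step makes the older estimates useless to the adversary. For controllable time-invariant systems with a convergent filter, a single SDP gives the infimum of the long-run MSE.

The guarantees concern the adversary's MSE for unrestricted inputs, and we make no claim of differential privacy. The exact trade-off when the inputs are known to be bounded, and its multi-sensor counterpart, are left for future work.

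\end{document}
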